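# The sharp scale threshold for Laplacian eigenmaps on the Sierpinski gasket

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sample $n$ points from the Sierpinski gasket, join those within distance $\epsilon$, and compute the eigenmap of the largest component. We determine how small $\epsilon$ may be. The threshold lies at mean degree of order $\log\log n$, far below the connectivity threshold, and its width in the mean degree is $o(1)$. Below it, every component shrinks to a point. Above it, the largest component contains almost the whole sample, and its eigenmap converges uniformly to that of Kigami's Laplacian. Near the threshold the eigenvalues are multiplied by $(1-t)^\gamma$, where $t=1$ marks the threshold. The exponent $\gamma$ is given by a product of random matrices under the Kusuoka measure, and $0.525<\gamma<0.530$.

**Contents.** 1. Introduction. 2. Framework. 3. Components of random graphs on the gasket. 4. From averaging energies to resistor networks. 5. Renormalization of resistances. 6. Convergence of eigenmaps.

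## 1. Introduction

A Laplacian eigenmap [BN03] assigns coordinates to a point cloud by joining points at distance at most $\epsilon$ and evaluating the first eigenvectors of the graph Laplacian. For samples from manifolds, consistency is well understood; see [GTGHS20, CGT19] and their references. Akwei et al. [A+24] took up the case of the Sierpinski gasket. They conjectured on numerical evidence that the eigenmap of a random sample converges uniformly, after alignment, to the eigenmap of Kigami's Laplacian. They also stressed that the method fails if $\epsilon$ is too small.

We ask exactly where it fails. The graph becomes disconnected when the mean degree drops below order $\log n$. Stray points can be discarded, however, so the real question concerns the largest component. On an interval this gains nothing, since one gap splits the sample. In Euclidean domains of dimension at least two, a bounded mean degree suffices [AV23]. The gasket has both local cut points and loops at every scale, and it behaves like neither.

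The answer is governed by one number, $t=2mp$. Here $m\approx\log_2(1/\epsilon)$ is the number of scales, and $p$ is the probability that the graph fails to cross a given junction of two cells. For $t>1$ there is no macroscopic component. For $t<1$ the eigenmap of the largest component is uniformly consistent, but each eigenvalue is reduced by the factor $(1-t)^\gamma$. Since $p$ is exponentially small in the mean degree, the threshold is at mean degree of order $\log\log n$. For the cellular distance of [A+24] it is explicit: there should be $\log(4m)$ sample points per cell of side $2^{-m}$.

Section 2 states the results. Section 3 shows that connectivity in the Euclidean graph is exactly finitely ramified, and locates the threshold. Sections 4 and 5 compute the effective resistances, which receive a correction of order $1/m$ from each of the $m$ scales. Section 6 deduces the spectral statements.

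## 2. Framework

### 2.1. Laplacian operators

Let $K$ be the gasket of side $1$ and $\mu$ its uniform probability measure. Let $\mathcal E$ be the standard resistance form [Kig01], normalized so that its resistance metric $R$ equals $2/3$ between two corners. The function $R$ is continuous on $K\times K$. The Neumann Laplacian is defined by $\mathcal E(f,g)=-\int g\,\mathcal Lf\,d\mu$. Write $0=\Lambda_0<\Lambda_1\le\dots$ for the eigenvalues of $-\mathcal L$, and $\phi_j$ for orthonormal eigenfunctions. The eigenmap is $\Phi=(\phi_1,\dots,\phi_D)$.

Given $n$ and $\epsilon=\epsilon(n)$, define $m\in\mathbb N$, $\theta\in(\frac12,1]$ and $\lambda$ by
$$\epsilon=\theta2^{-m},\qquad \lambda=n3^{-m}.$$
We work throughout in the sparse regime
$$\lambda\to\infty,\qquad \log\lambda=o(\log n),\tag{2.1}$$
so $m\sim\log_3n$. The parameter $\theta$ may vary with $n$.

**Definition 2.1.** Under the *Euclidean rule*, $x\sim y$ means $|x-y|\le\epsilon$. Under the *cellular rule*, $\theta=1$, and $x\sim y$ means that $x$ and $y$ lie in equal or touching cells of side $2^{-m}$.

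Both rules appear in [A+24, Section 6], and all our statements apply to both. The mean degree is comparable to $\lambda$.

**Definition 2.2.** Let $G_n$ be the graph that $\sim$ defines on $n$ independent points with law $\mu$, and let $\mathcal X_n$ be its largest component. For $x\in\mathcal X_n$ let $\deg x$ count the sample points $y\sim x$, including $x$, and put
$$\mathcal L_{\epsilon,n}f(x)=\frac1{\deg x}\sum_{y\sim x}\bigl(f(y)-f(x)\bigr).$$
Let $\pi_n$ be the probability measure on $\mathcal X_n$ proportional to $\deg$. The eigenvalues of $-\mathcal L_{\epsilon,n}$ are $0<\Lambda_1^{(n)}\le\dots$. The first $D$ nonconstant eigenfunctions, orthonormal in $L^2(\pi_n)$, form the eigenmap $\Phi_n$.

### 2.2. Main question and some known results

For which $\epsilon(n)$ does $\Phi_n$ approximate $\Phi$, and what happens to the eigenvalues at the edge of that range?

Uniform convergence under the Euclidean rule is predicted in [A+24, Conjecture 6.7], with no range of $\epsilon(n)$ specified. Divol [Div26] compares empirical and averaging Laplacians on metric measure spaces satisfying a coarse Poincaré inequality. He assumes that the expected number of sample points in each ball is at least of order $\log n$. This is the order of the connectivity threshold on self-similar sets [KLS06]. Dettmann [Det17] discusses how cells of the gasket become isolated, and a logarithm of the number of scales appears in his heuristic estimate for corner cells. Armstrong and Venkatraman [AV23] obtain spectral convergence down to the percolation threshold in Euclidean space.

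Independent percolation on gasket graphs has no supercritical phase. Its correlation length was studied by Gefen, Aharony, Shapir and Mandelbrot [GASM84], and rigorously by Shinoda [Shi96]. The quadratic recursion in Proposition 3.4 is the analogue of theirs for our dependent model. Homogenization of resistances on nested fractals is known for conductances bounded away from zero [KK96, CHK17]. In our regime there are cuts at every scale. We know of no earlier limit theorem for resistances or spectra in this situation.

### 2.3. The smallest admissible $\epsilon$

Multiply lengths by $2^m$ and masses by $3^m$, and call the resulting measure $\mathfrak m$. A cell of *level* $k\in\mathbb Z$ now has side $2^k$ and mass $3^k$. We regard $K$ as a cell of level $m$ in an unbounded gasket in which every corner of a cell belongs to exactly two cells of that level. Let $V_k$ be the set of corners of level $k$ cells, so $V_{k+1}\subset V_k$. Any two pairs of touching cells of one level are congruent. Points in equal or touching cells of level $-2$ are always related by $\sim$.

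**Definition 2.3.** Form the graph on a Poisson process of intensity $\lambda\mathfrak m$. Fix a sufficiently large absolute constant $k_*$, and let $A,A'$ be the two cells of level $k_*$ at a point $q\in V_{k_*+1}$. A *crossing* is a path that enters $A$ from outside $A\cup A'$, stays in $A\cup A'$, and leaves it from $A'$. Let $p=p(\lambda,\theta)$ be the probability that there is no crossing.

By Proposition 3.4, enlarging $k_*$ changes $p$ only by a factor $1+o(1)$.

Next let $\Pi=\{v\in\mathbb R^3:v_1+v_2+v_3=0\}$. For $a=1,2,3$, let $\mathbf f_a\in\Pi$ be a unit vector whose $a$th coordinate vanishes, and put $M_a=\mathrm{Id}-\frac23\mathbf f_a\mathbf f_a^{T}$. Then $\sum_aM_a^2=\frac53\mathrm{Id}$ on $\Pi$.

**Definition 2.4.** Put $\xi_j=M_{a_j}\cdots M_{a_1}\mathbf f_{a_0}$. Give the sequence $(a_0,a_1,\dots)$ the law under which each word $(a_0,\dots,a_j)$ has probability $\frac13(\frac35)^j|\xi_j|^2$; this is Kusuoka's construction [Kus89]. Set
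$$S=\frac49\sum_{s\ge1}\Bigl(\frac35\Bigr)^s\langle\xi_{s-1},\mathbf f_{a_s}\rangle^2,\qquad \gamma=\frac35\,\mathbb E\frac1{1+S}.$$

**Theorem 2.5.** *There is a nonrandom function $c(\theta)$, bounded away from $0$ and $\infty$ and equal to $6$ for the cellular rule, with the following property. Assume (2.1) and $2mp\to t\in[0,\infty]$. All limits below are in probability.*

*(a) If $t<1$, then $|\mathcal X_n|/n\to1$, and for every $j$*
$$c(\theta)\,5^m\Lambda_j^{(n)}\longrightarrow(1-t)^\gamma\Lambda_j .$$
*If $\Lambda_D<\Lambda_{D+1}$, there are random orthogonal matrices $O_n$, mixing only coordinates with equal $\Lambda_j$, such that*
$$\max_{x\in\mathcal X_n}|\Phi_n(x)-O_n\Phi(x)|\longrightarrow0 .$$

*(b) If $t>1$, then $\log|\mathcal X_n|/\log n\to1/t$. In the original units, every component of $G_n$ has diameter at most $\epsilon^{1-1/t-o(1)}$.*

**Corollary 2.6.** *Define $\lambda_c$ by $2m\,p(\lambda_c,\theta)=1$. Then $\lambda_c\asymp\log\log n$, and $\lambda_c/\log\log n$ converges if $\theta$ is fixed. The eigenmaps converge as in (a) whenever $\liminf(\lambda-\lambda_c)>0$. The largest diameter of a component tends to zero whenever $\limsup(\lambda-\lambda_c)<0$.*

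*For the cellular rule, $\lambda_c=\log(4m)+o(1)$. If $\lambda-\log(4m)\to s>0$, then*
$$6\cdot5^m\Lambda_j^{(n)}\longrightarrow(1-e^{-s})^\gamma\Lambda_j .$$

*Proof.* A crossing exists if all nearby cells of level $-2$ are occupied. None exists if a level $1$ cell at $q$ is empty (Lemma 3.1). Hence
$$e^{-3\lambda}\le p\le Ce^{-\lambda/9},\tag{2.2}$$
and $\sup_\theta p(s,\theta)<1$ for every $s>0$. Adding points cannot destroy a crossing, so superposition gives $p(\lambda+s,\theta)\le p(\lambda,\theta)p(s,\theta)$. Thus the continuous function $p(\cdot,\theta)$ is strictly decreasing, and $-\lambda^{-1}\log p$ converges by Fekete's lemma. The two hypotheses on $\lambda-\lambda_c$ give $\limsup2mp<1$ and $\liminf2mp>1$ respectively. Apply the theorem along subsequences.

Under the cellular rule, an empty level $0$ cell at $q$ prevents a crossing. No other single empty level $0$ cell does, because a path can follow either side of $A$ and of $A'$ away from $q$. So $p=2e^{-\lambda}+O(e^{-2\lambda})$. ∎

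## 3. Components of random graphs on the gasket

Constants are independent of $n$, $\theta$ and the cells involved. Unless $G_n$ is mentioned, the sample is the Poisson process on the unbounded gasket. We recover $G_n$ by conditioning $K$ to contain $n$ points and restricting the graph to $K$. Stirling's formula gives the following.

**(T)** This conditioning increases probabilities by a factor at most $C\sqrt n$. For events that do not depend on the sample in some subset of $K$ of $\mu$-measure $\frac12$, the factor is at most $C$.

### 3.1. Gates

For $q\in V_1$, the *gate* $\Gamma_q$ is the set of endpoints of the edges that run between the two level $1$ cells at $q$.

**Lemma 3.1.** *An edge between different cells of level $k\ge1$ joins the two level $1$ cells at a common corner of them. Every nonempty gate induces a connected graph of diameter at most $4$.*

*Proof.* Both statements are clear for the cellular rule. For the Euclidean rule, disjoint cells of level $k\ge 1$ are at distance at least $\sqrt3$. Two cells $A,A'$ that touch at $q$ lie in $60^\circ$ cones with vertex $q$, separated by at least $60^\circ$. Put $\varphi(a,b)=a^2-ab+b^2$. If $x\in A$ and $y,y'\in A'$ have distances $a,b,b'$ from $q$, then
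$$|x-y|^2\ge\varphi(a,b)\ge\tfrac34\max(a,b)^2,\qquad |y-y'|^2\le\varphi(b',b).$$
So even $|x-y|\le\frac54$ forces $a,b<\sqrt3$, which puts $x$ and $y$ in the level $1$ cells at $q$.

Let $x$ be the point of $\Gamma_q$ farthest from $q$, say $x\in A$, and let $y\in A'$ be a neighbor of $x$. For $y'\in\Gamma_q\cap A'$ we have $b,b'\le a$. By convexity,
$$|y-y'|^2\le\max\{\varphi(0,b),\varphi(a,b)\}=\varphi(a,b)\le|x-y|^2.$$
Thus $y\sim y'$, and every point of the gate is within two steps of $y$. ∎

For a cell $A$ of level at least $2$, take the graph induced on the sample in $A$. For each corner $q$, contract $\Gamma_q\cap A$ to a *terminal* $q$; an empty gate gives a terminal without edges. Call the result $G_A$. Two corners are *linked* in $A$ if they are connected in $G_A$. A corner linked to no other is *isolated*, and $A$ is *broken* if it has an isolated corner.

The graph $G_A$ depends only on the sample in $A$ and in the three level $1$ cells that touch $A$. So disjoint cells of one level have independent graphs. By Lemma 3.1, two corners of a larger cell $B$ are linked exactly when they are joined by a chain of points of $V_k$ in which consecutive points are linked in a level $k$ subcell of $B$. A shortest such chain uses each subcell at most once.

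### 3.2. Closed junctions

We define events $H(A,q)$ recursively. At level $2$, $H(A,q)$ is the event that $q$ is isolated in $A$. If $A,A'$ are the level $k$ cells at $q\in V_k$, put
$$J_k(q)=H(A,q)\cup H(A',q).$$
On this event $q$ is *closed at level $k$*. If $B$ has level $k+1$, and its subcell $A$ at the corner $q$ has corners $q,x,y$, put
$$H(B,q)=H(A,q)\cup\bigl(J_k(x)\cap J_k(y)\bigr).$$
With $x',y'$ the corresponding points on the other side of $q$, this gives
$$J_{k+1}(q)=J_k(q)\cup\bigl(J_k(x)\cap J_k(y)\bigr)\cup\bigl(J_k(x')\cap J_k(y')\bigr).\tag{3.1}$$

**Lemma 3.2.** *(i) On $H(B,q)$, the corner $q$ is isolated in $B$. (ii) Any two corners of $B$ for which $H$ fails are linked in $B$.*

*Proof.* Both hold at level $2$, and we induct. Suppose $q$ is not isolated in $B$. A shortest chain to another corner goes through $A$ to $x$ or $y$, say $x$, and continues through the other cell at $x$. Then $H(A,q)$ and $J_k(x)$ fail, which proves (i).

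For (ii), call the corners $q_1,q_2$, and let $q_{ij}$ be the midpoints of the sides of $B$. By definition, either $q_{12}$ is not closed, or neither $q_{13}$ nor $q_{23}$ is closed. Either case gives a chain from $q_1$ to $q_2$. ∎

The event $H(A,q)$ depends on the same region as $G_A$. If $q\in V_{k+1}$, then $J_k(q)$ depends only on the two level $k+1$ cells at $q$. Its probability $u_k$ is therefore the same for all such $q$, and
$$\text{the events }J_k(q),\ q\in V_{k+2},\text{ are independent.}\tag{3.2}$$
Put $\bar u_k=\max_{q\in V_k}\mathbb P(J_k(q))$. By (3.1), $u_k\le u_{k+1}$ and $\bar u_{k+1}\le3\bar u_k$.

**Lemma 3.3.** *There is an absolute constant $h$ such that, for $k\ge h+2$ and $s\le3$, any $s$ distinct points of $V_k$ are all closed at level $k$ with probability at most $C\bar u_{k-h}^{\,s}$.*

*Proof.* Suppose they are all closed, and call this set $W_k$. Obtain $W_{j-1}$ from $W_j$ by keeping the points that are closed at level $j-1$, and replacing each other point by a closed pair supplied by (3.1). That pair consists of two midpoints of a level $j$ cell. If one, two or three corners of a cell are replaced using this cell, they produce two, three or three new points. So the size of the set never decreases.

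Consider a run of steps in which the size is constant. Each replacement then trades all three corners of a cell for its three midpoints. These become the only points of the set in that cell. They bound a hole and are not the corners of a cell, so they cannot be replaced during the run. Hence the number of steps in the run that change the set is at most its size.

It follows that for any $L$, within $h=h(L)$ steps either $|W_j|\ge L$ or two consecutive steps change nothing. In the second case (3.2) gives $s$ independent closure events. In the first case, if $L$ is a large constant, three of the events $J_j(q)$, $q\in W_j$, depend on disjoint regions. There are boundedly many possibilities for these events, and each event has probability at most $3^h\bar u_{k-h}$. ∎

**Proposition 3.4.** *There are constants $k_*$ and $c_0>0$ such that the following holds for large $\lambda$. Let $k_c$ be the first $k\ge k_*$ with $u_k>c_0$. For $k_*\le k<k_c$ and distinct $q,q'\in V_k$,*
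$$\mathbb P(J_k(q))=u_k+O(u_k^2),\qquad \mathbb P(J_k(q)\cap J_k(q'))=O(u_k^2),\tag{3.3}$$
$$u_{k+1}=u_k+2u_k^2+O(u_k^3).\tag{3.4}$$
*Moreover $k_c\sim1/(2p)$. For fixed $\eta>0$, uniformly in $k_*\le k\le(1-\eta)/(2p)$,*
$$u_k\sim\frac p{1-2kp}.\tag{3.5}$$

*Proof.* By (3.1) and Lemma 3.3,
$$u_k\le\mathbb P(J_{k+1}(q))\le u_k+C\bar u_{k-h}^2\qquad(q\in V_{k+1}).\tag{3.6}$$
As in (2.2), $u_2\ge e^{-3\lambda}$ and $\bar u_2\le Ce^{-\lambda/9}$. Five applications of (3.6) show that for each fixed $k\ge k_1:=2+5(h+1)$,
$$\bar u_k\le(1+o(1))u_k+O(e^{-32\lambda/9})=(1+o(1))u_k .$$
Fix $k_*\ge k_1+h+2$. If $c_0$ is small, induction using (3.6) gives $\bar u_k\le2u_k$ for $k_1\le k\le k_c$. So for $k_*-2\le k<k_c$ the bound in Lemma 3.3 is $O(u_k^s)$, and the error in (3.6) is $O(u_k^2)$. This proves (3.3).

The event $J_k(x)\cap J_k(y)$ contains $J_{k-2}(x)\cap J_{k-2}(y)$, which by (3.2) has probability $u_{k-2}^2=u_k^2+O(u_k^3)$. By (3.1), the difference of these events requires three distinct nearby points to be closed at level $k-1$, or three at level $k-2$. It therefore has probability $O(u_k^3)$. The intersection of any two of the three events in (3.1) also has probability $O(u_k^3)$. This proves (3.4).

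There is no crossing exactly when $q$ is isolated in $A$ or in $A'$. By Lemma 3.2, this event contains $J_{k_*}(q)$. Outside $J_{k_*}(q)$, it requires both other corners of $A$, or of $A'$, to be closed. Hence $p=u_{k_*}+O(u_{k_*}^2)$.

Finally, (3.4) reads $1/u_{k+1}=1/u_k-2+O(u_k)$. For small $c_0$ each decrement is at least $1$, so $\sum_{k_*\le k<k_c}u_k=O(\log(1/p))$. Thus $1/u_k=1/p-2k+O(\log(1/p))$ for $k_*\le k\le k_c$, which gives the remaining claims. ∎

### 3.3. The size of the components

Put $\ell=\lceil5\log\lambda\rceil$, and call the cells of level $\ell$ *blocks*. Note that $\ell=o(m)$ and $3^\ell=O(\lambda^6)$.

**Lemma 3.5.** *Fix $\eta>0$. Let $A$ be a block in a cell $B$ of level $k$, where $\ell<k\le(1-\eta)/(2p)$. With probability $1-o(1)$, uniformly in $A$ and $B$, the cell $B$ is unbroken, $A$ contains sample points, and all of them are connected in $G_B$ to the terminals.*

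*Proof.* Let $A=A_\ell\subset\dots\subset A_k=B$ be the intermediate cells. Outside an event of probability $O(3^\ell e^{-\lambda/9}+u_k+\sum_{\ell\le j<k}u_j^2)=o(1)$, three things hold: every level $-2$ cell meeting $A$ is occupied; $B$ is unbroken; and for each $j$, at most one of the six points of $V_j\cap A_{j+1}$ is closed at level $j$.

Let $U_j$ consist of those of the six that are not closed. They are connected to one another by Lemma 3.2(ii). The set $U_{j+1}$ contains a corner of $A_{j+1}$, and that corner is also in $U_j$. Finally, $U_\ell$ contains a corner of $A$, and $U_{k-1}$ contains a corner of $B$. ∎

*Proof of Theorem 2.5(b).* Here $k_c=m/t+o(m)$. Let $q$ be a corner of a cell $A$ of level $k=k_c+j+2$. For $k_c+2\le i<k$, let $x_i,y_i$ be the other corners of the level $i$ subcell at $q$. If both are closed at level $k_c$ for some $i$, then $H(A,q)$ occurs. By (3.2), $A$ has a linked pair of corners with probability at most $3(1-c_0^2)^j$. Fix $j$ so that this is at most $9^{-4}$.

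A component of diameter greater than $(2m+2)2^k$ yields a chain of $2m$ distinct, successively touching level $k$ cells, each with a linked pair. There are at most $3^{3m}$ such chains in $K$, and each contains at least $m/2$ disjoint cells. The total probability is at most $3^{-m}=o(n^{-1/2})$. By (T), the diameter bound follows.

Each component then meets $O(m^2)$ cells of level $k$. By Chernoff's bound, with high probability each such cell in $K$ contains at most $Cm\lambda3^k$ points. So $|\mathcal X_n|\le n^{1/t+o(1)}$.

For the lower bound let $t<\infty$. Take a cell $B\subset K$ of level $\lfloor(1-\eta)/(2p)\rfloor$ away from the corners of $K$. By Lemma 3.5, Markov's inequality and (T), with high probability one component meets half the blocks of $B$. It has at least $n^{(1-\eta)/t-o(1)}$ points. Let $\eta\to0$. ∎

## 4. From averaging energies to resistor networks

We use the Dirichlet, Thomson and Rayleigh principles [LP16, Chapter 2]. A star with three legs of resistance $r$ has energy $r|\mathbf i|^2$ for terminal currents $\mathbf i\in\Pi$, and energy $|v|^2/r$ for terminal potentials $v\in\Pi$. Three such stars, glued like the subcells of a cell, are equivalent to one star with legs $\frac53r$.

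### 4.1. The averaging energy

For a measure $\nu$ on a cell $A$ of level $k\ge2$, put
$$\mathcal E^\nu(f)=\frac12\iint_{x\sim y}(f(x)-f(y))^2\,d\nu(x)\, d\nu(y) .$$
For $v\in\Pi$, let $\mathcal C^\nu(v)$ be the infimum of $\mathcal E^\nu(f)$ over those $f$ that equal $v_a$ on the level $1$ cell at the $a$th corner of $A$, for $a=1,2,3$. By symmetry $\mathcal C^{\mathfrak m}(v)=|v|^2/r_k$ for some $r_k$.

**Lemma 4.1.** *(i) If $b$ is large and $|\nu(Q)/\mathfrak m(Q)-1|\le1/b$ for all cells $Q\subset A$ of level $-b$, then $\mathcal C^\nu=(1+O(1/b))\,\mathcal C^{\mathfrak m}$.*

*(ii) The numbers $(\frac35)^kr_k$ converge, uniformly in $\theta$, to a limit $\rho(\theta)$ bounded away from $0$ and $\infty$. For the cellular rule $\rho=\frac12$.*

*Proof.* For the Euclidean rule, write $x\approx y$ if the level $-b$ cells of $x$ and $y$ are at distance at most $\theta$. For the cellular rule, let $\approx$ be $\sim$. For fixed $x$, the points $y\approx x$ with $y\not\sim x$ lie in an annulus that meets $O(2^b)$ cells of level $-b$. Their $\nu$-measure is therefore $O((2/3)^b)$.

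Let $f_Q$ be the $\nu$-average of $f$ on a level $-2$ cell $Q$. If $x\approx y$, then by the proof of Lemma 3.1 their level $-2$ cells are joined in $A$ by a chain of boundedly many touching cells. So replacing $\sim$ by $\approx$ increases the energy by at most
$$C\Bigl(\frac23\Bigr)^b\Bigl(\sum_Q\int_Q(f-f_Q)^2d\nu+\sum_{Q,Q'\text{ touching}}(f_Q-f_{Q'})^2\Bigr)\le C'\Bigl(\frac23\Bigr)^b\mathcal E^\nu(f).$$
The last step uses that all points in equal or touching level $-2$ cells are related. For $\approx$, Jensen's inequality reduces the minimization to a finite network on the level $-b$ cells, whose conductances are products of their masses. This proves (i).

Near-minimizers on three subcells can be glued at no cost, by Lemma 3.1. Hence $r_{k+1}\ge\frac53r_k$, and $r_2$ is bounded below. By Jensen's inequality, $\mathcal E^{\mathfrak m}(f)\ge\frac1{81}\sum(f_Q-f_{Q'})^2$ over touching pairs of level $-2$. This network is made of stars with legs $81/2$, so $r_k\le C(5/3)^k$. Thus the limit exists and has the stated bounds.

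The same reasoning applies to $\approx$. For fixed $b$ there are only finitely many relations $\approx$ as $\theta$ varies, and each approximates $r_k$ within a factor $1+O(1/b)$. So the convergence is uniform.

For the cellular rule, the problem reduces exactly to unit resistors between touching level $0$ cells (compare [Str01]). These form stars with legs $\frac12$, so $r_k=\frac12(5/3)^k+O(1)$. ∎

### 4.2. Comparison with a finitely ramified network

We use a simple way of undoing contractions. Suppose a vertex set $U$ induces a graph of diameter at most $d$, and a flow is given with $U$ contracted to a point. Let $T$ be the sum of the absolute currents on edges leaving $U$ and of the absolute source strengths in $U$. Route the imbalance at each vertex of $U$ to one fixed vertex, using edges within $U$. This gives a flow in the original graph, with
$$\text{extra energy}\le d\,T^2.\tag{4.1}$$
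Also, a current flow is acyclic. So the sum of its absolute values over the edges at one vertex is at most the sum of its absolute source strengths.

Fix $w\ge0$. For a block $A$, let $\mathcal N_A$ be $G_A$ with unit resistances and with a resistor $w$ attached at each terminal. The free ends become the new terminals. For a larger cell $B$, form $\mathcal N_B$ by gluing the networks of its blocks at their terminals. Corners are connected in $\mathcal N_B$ exactly when they are linked in $B$. Write $R^w$ and $R_n$ for effective resistance in $\mathcal N_K$ and in $G_n$.

**Lemma 4.2.** *There is a constant $w_0$ such that, with probability tending to one, for all sample points $x,y\in K$,*
$$R^0(x,y)^{1/2}\le R_n(x,y)^{1/2}\le R^{w_0}(x,y)^{1/2}+C .$$

*Proof.* For $w=0$ the network is a contraction of $G_n$, which gives the first inequality.

For the second, take the unit current flow from $x$ to $y$ in $\mathcal N_K$. Let $\mathbf i_A$ be the currents in the resistors attached to the block $A$. Undo the contraction at each gate between two blocks $A,A'$ of $K$. There $T\le C(|\mathbf i_A|+|\mathbf i_{A'}|)$, plus a constant if $x$ or $y$ lies in $A\cup A'$. By Lemma 3.1 and (4.1), the total cost is at most $w_0\sum_A|\mathbf i_A|^2+C$, where $w_0$ does not depend on $w$. For $w=w_0$, the first term is the energy in the attached resistors, which are now removed.

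The three gates at the corners of $K$ remain. With probability tending to one, the level $1$ cells there induce connected graphs of bounded diameter. The remaining imbalances are then corrected by adding a flow of bounded norm. ∎

From now on $w\in\{0,w_0\}$. Put $s_k=\rho(\theta)\lambda^{-2}(5/3)^k$. For a cell $A$ of level $k\ge\ell$ we use three normalized quantities:

- $\mathcal C_A(v)$ is $s_k$ times the least energy in $\mathcal N_A$ with terminal potentials $v\in\Pi$.
- $\mathcal R_A(\mathbf i)$ is $s_k^{-1}$ times the least energy of a flow with terminal currents $\mathbf i\in\Pi$.
- $Y_A=1+\|\mathcal C_A\|+s_k^{-1}\max\{\text{resistances between linked terminals}\}$, where $\max\emptyset=0$.

If $A$ is unbroken, $\mathcal C_A$ and $\mathcal R_A$ are inverse matrices on $\Pi$. If $\mathbf i$ is supported on mutually linked terminals, then $\mathcal R_A(\mathbf i)\le Y_A|\mathbf i|^2$.

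**Lemma 4.3.** *Uniformly over blocks $A$, we have $\mathcal C_A\to\mathrm{Id}$ in probability and $\mathbb EY_A^6\le C$.*

*Proof.* Fix a large $b$, and let $\nu$ be the counting measure of the sample divided by $\lambda$. The network depends on $O_b(\lambda^6)$ cells of level $-b$. By Chernoff's bound, they all satisfy the condition of Lemma 4.1(i) outside an event of probability $O_b(e^{-c_b\lambda})$.

Outside this event, contract the three level $1$ corner cells in $G_A$. The resulting resistance form is $(1+O(1/b))r_\ell\lambda^{-2}|\mathbf i|^2$. By (4.1), undoing these contractions and attaching the resistors changes it by $O(|\mathbf i|^2)$. This is negligible, since $r_\ell\lambda^{-2}\sim s_\ell\ge c\lambda^{1/2}$. As $b$ is arbitrary, $\mathcal C_A\to\mathrm{Id}$.

On the exceptional event, $Y_A$ is bounded by a fixed polynomial in $\lambda$ and the number of points in $A$. The Cauchy–Schwarz inequality gives the moment bound. ∎

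## 5. Renormalization of resistances

### 5.1. The cost of one cut

Let $\mathbb T_N$ consist of $3^N$ stars with legs $(3/5)^N$, glued like the subcells of depth $N$ of a cell. It is equivalent to a star with unit legs. Fix a unit vector $\mathbf i\in\Pi$. The current flow $\psi$ with terminal currents $\mathbf i$ has energy $1$ and terminal potentials $\mathbf i$. Let $\mathbf i_A$ be the currents entering the star $A$, and let $I_q$ be the current through an interior junction $q$.

By Kirchhoff's laws, currents $\mathbf j$ entering a cell induce currents $M_a\mathbf j$ in its $a$th subcell. They also induce the current $\pm\frac{\sqrt2}3\langle\mathbf f_a,\mathbf j\rangle$ through the midpoint opposite the $a$th corner. In particular $|\mathbf i_A|\le1$.

Now cut the network at $q$. We use the sign $+$ when the terminal currents are held fixed, and $-$ when the terminal potentials are held fixed. Let $\chi^\pm$ be the unit current flow between the two sides of the cut, with the terminals free for $+$ and wired together for $-$. Let $R_q^\pm$ be its energy. With the appropriate orientation, the new current flow is $\psi-I_q\chi^\pm$, and its energy is
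$$1\pm I_q^2R_q^\pm .\tag{5.1}$$
Indeed, in the uncut network $\chi^+$ is a circulation, so it is orthogonal to $\psi$. The flow $\chi^-$ is orthogonal to all flows between the terminals that vanish at $q$, and so to $\psi-I_q\chi^-$.

Write $\mathbf i_A^{q,\pm}$ for the new currents entering $A$. Since $|\chi^\pm|\le1$ on each leg,
$$|\mathbf i_A^{q,\pm}|\le|\mathbf i_A|+\sqrt3\,|I_q|.\tag{5.2}$$

**Proposition 5.1.** *For both signs, $\sum_qI_q^2R_q^\pm=2\gamma N+O(1)$. Moreover $0.525<\gamma<0.530$.*

*Proof.* For each cell of depth less than $N$, send a unit current around its central hole, and extend it as a current flow in the three subcells. These flows form an orthogonal basis of the circulations, because a current flow in a cell is orthogonal to the circulations inside it. (They are the harmonic $1$-forms of [CGIS13].) By Thomson's principle, $1/R_q^+$ is the sum over this basis of the squared current through $q$ divided by the energy.

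Let $q$ be the midpoint opposite the corner $a_0$ in a cell of depth $j$. Suppose this cell is subcell $a_1$ of its parent, which is subcell $a_2$ of its own parent, and so on. Then $I_q^2=\frac29\langle\xi_j,\mathbf i\rangle^2$.

The circulation of the ancestor $s$ generations up has energy $6(3/5)^{j+1-s}$. Its current through $q$ is $\pm1$ for $s=0$, and $\pm\frac23\langle\xi_{s-1},\mathbf f_{a_s}\rangle$ for $1\le s\le j$. The other basis elements vanish at $q$. Hence
$$R_q^+=\frac{6(3/5)^{j+1}}{1+S_j},$$
where $S_j$ is the $j$th partial sum of $S$.

The sum of $I_q^2R_q^+$ over the junctions of depth $j$ is a quadratic form in $\mathbf i$, invariant under permutations of the corners. We may therefore average over unit vectors $\mathbf i$, replacing $\langle\xi_j,\mathbf i\rangle^2$ by $\frac12|\xi_j|^2$. The sum becomes
$$\frac65\,\mathbb E\frac1{1+S_j}=2\gamma+O\bigl((3/5)^j\bigr).$$
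Wiring the terminals adds two current flows to the orthogonal basis, so $0\le1/R_q^--1/R_q^+\le C$. Thus $R_q^-=R_q^+(1+O((3/5)^j))$. Summing over $j<N$ proves the first claim.

For $\xi\in\Pi$ we have $\sum_a\langle\xi,\mathbf f_a\rangle^2=\frac32|\xi|^2$, $\sum_a\langle\xi,\mathbf f_a\rangle^4=\frac98|\xi|^4$ and $|M_a\xi|^2=|\xi|^2-\frac89\langle\xi,\mathbf f_a\rangle^2$. Therefore
$$\sum_a|M_a\xi|^2\langle\xi,\mathbf f_a\rangle^2=\tfrac12|\xi|^4,\qquad \sum_a|M_a\xi|^4=\tfrac{11}9|\xi|^4,$$
which gives
$$\mathbb ES=\frac29\sum_{s\ge1}\Bigl(\frac9{25}\Bigr)^s\Bigl(\frac{11}9\Bigr)^{s-1}=\frac17 .$$
The first term of $S$ is at least $\frac1{15}$. Also $S=\frac12\sum_s(3/5)^s(|\xi_{s-1}|^2-|\xi_s|^2)\le\frac3{10}$. Since $S$ is not constant, Jensen's inequality gives $\gamma>\frac35\cdot\frac78=0.525$. Bounding $1/(1+S)$ by its chord over $[\frac1{15},\frac3{10}]$ gives $\gamma<0.5296$. ∎

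### 5.2. Moment bounds

From now on $t<1$, and constants may depend on $t$. By Proposition 3.4, for $\ell\le k\le m$ we have $u_k\le C/m$, and a cell of level $k$ is broken with probability at most $C/m$. Put $F_A^-=\mathcal C_A$. Put $F_A^+=\mathcal R_A$ if $A$ is unbroken, and $F_A^+=0$ otherwise.

Let $B$ have level $k+N$, and let $A$ run over its level $k$ subcells. Testing with the potentials or the currents of $\mathbb T_N$ gives
$$F_B^\pm(\mathbf i)\le(3/5)^N\sum_AF_A^\pm(\mathbf i_A).\tag{5.3}$$
This always holds for the sign $-$. It holds for $+$ when no $A$ is broken. The triangle inequality for resistance along a shortest chain, together with (5.3) for $-$, gives
$$Y_B\le(3/5)^N\sum_AY_A .\tag{5.4}$$
By (5.4) and continuity of the gluing operation, Lemma 4.3 extends to levels $\ell,\dots,\ell+N$ for each fixed $N$.

Let $\beta_k$ be the supremum of $\mathbb E[Y_A^3;\,A'\text{ broken}]$ over all cells $A,A'$ of level $k$, equal or not.

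**Lemma 5.2.** *There are $\zeta<1$ and $\eta_n\to0$ such that, for cells $A$ of level $k\in[\ell,m]$,*
$$\mathbb EY_A^3\le C,\qquad \beta_k\le C/m+\eta_n\zeta^{k-\ell}.$$

*Proof.* Let $\alpha_k$ be the supremum of $\mathbb EF_A^\pm(\mathbf i)^3$ over both signs, unit vectors $\mathbf i$ and cells of level $k$. Let $y_k=\sup_A\mathbb EY_A^3$. Then $y_k\le C(1+\alpha_k+\beta_k)$.

Take $N=1$. Where (5.3) applies, use Minkowski's inequality and $\frac35\sum_A|\mathbf i_A|^2=1$. Otherwise some subcell is broken, and we use (5.4). This gives
$$\alpha_{k+1}\le\alpha_k+C\beta_k .\tag{5.5}$$

Next let $B,B'$ have level $k+N$. If $B'$ is broken, so is one of its $3^N$ subcells $A'$. For each choice of $A'$, split the sum (5.4) into the cells that meet $A'$, of which there are at most four, and the rest, which are independent of $A'$. We get
$$\beta_{k+N}\le256\cdot3^N(3/5)^{3N}\beta_k+C_N\,y_k/m .$$
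Since $3(3/5)^3<1$, we can fix $N$ so that, for large $n$,
$$\beta_{k+N}\le\tfrac12\beta_k+C(1+\alpha_k)/m .$$
For $\ell\le k<\ell+N$, Lemma 4.3 and the Cauchy–Schwarz inequality give $\beta_k\to0$. Put $\alpha_k^*=1+\max_{\ell\le j\le k}\alpha_j$. Iteration yields $\beta_k\le\eta_n\zeta^{k-\ell}+C\alpha_k^*/m$. Then (5.5) gives
$$\alpha^*_{k+1}\le(1+C/m)\alpha_k^*+C\eta_n\zeta^{k-\ell}.$$
So $\alpha_m^*\le C$, and both bounds follow. ∎

### 5.3. The limiting conductivity

We bound the mean resistance and the mean conductance from above. The two bounds are reciprocal, and this forces concentration. The use of such dual quantities is standard in homogenization; see [AKM19].

**Theorem 5.3.** *For fixed $j\ge0$ and any cell $B$ of level $m-j$, we have $\mathcal C_B\to(1-t)^\gamma\,\mathrm{Id}$ in probability.*

*Proof.* Let $a_k^\pm$ be the supremum of $\mathbb EF_A^\pm(\mathbf i)$ over unit vectors and cells of level $k$. These numbers are bounded by Lemma 5.2. We claim that for $\ell\le k\le m-N$,
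$$a_{k+N}^\pm\le(1\pm2\gamma Nu_k)\,a_k^\pm+C(u_k+\beta_k)+C_Nu_k^{4/3},\tag{5.6}$$
where $C$ does not depend on $N$.

Let $B$ have level $k+N$. Let $Z$ be the set of points of $V_k\cap B$, other than the corners of $B$, that are closed at level $k$. Call a subcell $A$ and an interior junction $q$ *near* if one of the two level $k$ cells at $q$ meets $A$, and *far* otherwise. The network $\mathcal N_A$ is independent of the family of events $J_k(q)$ with $q$ far from $A$.

If $Z=\emptyset$, then (5.3) holds for both signs. If $Z=\{q\}$, then
$$F_B^\pm(\mathbf i)\le\Bigl(\frac35\Bigr)^N\Bigl(\sum_{A\text{ far from }q}F_A^\pm(\mathbf i_A^{q,\pm})+\sum_{A\text{ near }q}Y_A|\mathbf i_A^{q,\pm}|^2\Bigr).\tag{5.7}$$
To check these statements for $+$, we may assume that $B$ is unbroken. Then no corner of $B$ is isolated in its subcell. By Lemma 3.2, the corners of each $A$ that are not in $Z$ are mutually linked, so the currents of the uncut or cut network are admissible. For $-$, use the potentials of the cut network. They have two values at $q$. But $q$ is isolated in one of its two cells, by Lemma 3.2(i), so the value on that side can be changed at no cost.

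The event $|Z|\ge2$ has probability $O_N(u_k^2)$. By Hölder's inequality and Lemma 5.2, it contributes $O_N(u_k^{4/3})$ to $\mathbb EF_B^\pm(\mathbf i)$.

Put $e_A=(3/5)^N|\mathbf i_A|^2$ and $e_A^q=(3/5)^N|\mathbf i_A^{q,\pm}|^2$. Each cell is near boundedly many junctions, and conversely. Since $\sum_Ae_A=1$ and $(3/5)^N\sum_qI_q^2\le1$, (5.2) gives
$$\sum_{A,\,q\text{ near}}(e_A+e_A^q)\le C .\tag{5.8}$$
Also $\mathbb E[Y_A;J_k(q)]\le2\beta_k$. So the near terms in (5.7) contribute at most $C\beta_k$ in total.

In the term of (5.3) belonging to $A$, enlarge the event $Z=\emptyset$ to the event that no junction far from $A$ is closed. By (3.3), its probability is $1-u_k\#\{q\text{ far from }A\}+O_N(u_k^2)$. In the far terms of (5.7), enlarge $Z=\{q\}$ to $J_k(q)$. By independence, these terms together contribute at most
$$a_k^\pm\Bigl(1+u_k\sum_{A,\,q\text{ far}}(e_A^q-e_A)+O_N(u_k^2)\Bigr).$$
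By (5.8), (5.1) and Proposition 5.1, the double sum is $\pm2\gamma N+O(1)$. This proves (5.6).

Fix $N$, and iterate (5.6) from the level $k_0\in[\ell,\ell+N)$ congruent to $m-j$ modulo $N$. By Lemma 4.3, $a_{k_0}^\pm\to1$. By (3.5), the sum of $Nu_k$ over the levels used tends to
$$\int_0^1\frac{t/2}{1-ts}\,ds=-\frac12\log(1-t).$$
There are at most $m/N$ steps, so by Lemma 5.2 the additive errors sum to at most $C/N+o(1)$. Letting $n\to\infty$ and then $N\to\infty$ gives
$$\limsup a_{m-j}^\pm\le(1-t)^{\mp\gamma}.$$

Now let $B$ have level $m-j$, and put $\mathcal M=(1-t)^{-\gamma}\mathcal C_B$. Since $B$ is unbroken with probability tending to one,
$$\limsup\,\mathbb E\bigl[\operatorname{tr}(\mathcal M+\mathcal M^{-1}-2\,\mathrm{Id});\,B\text{ unbroken}\bigr]\le0 .$$
The function $x+x^{-1}-2$ is nonnegative for $x>0$, and is small only near $x=1$. So $\mathcal M\to\mathrm{Id}$ in probability. ∎

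## 6. Convergence of eigenmaps

For a cell $A$ of level $k$, consider $3^{-k}(\mathfrak m\times\mathfrak m)\{(x,y)\in A^2:x\sim y\}$. By Lemma 3.1, its successive values differ by $O(3^{-k})$. It therefore converges, uniformly in $\theta$, to a limit $\omega(\theta)$, which is bounded away from $0$ and $\infty$. Define
$$c(\theta)=3\rho(\theta)\,\omega(\theta).$$
For the cellular rule $\omega=4$, so $c=6$.

**Theorem 6.1.** *If $t<1$, then in probability $|\mathcal X_n|/n\to1$, $\pi_n\to\mu$ weakly, and*
$$\frac{\sum_{x\in\mathcal X_n}\deg x}{\omega\lambda^23^m}\to1,\qquad \max_{x,y\in\mathcal X_n}\Bigl|\frac{(1-t)^\gamma}{3s_m}R_n(x,y)-R(x,y)\Bigr|\to0 .$$

*Proof.* Fix $j\ge1$, and let $B$ run over the $3^j$ cells of level $m-j$ in $K$. By (T), Poisson estimates about a single $B$ hold for the conditioned sample up to a constant factor. With probability tending to one, all these cells are unbroken. By Lemma 4.2, the sample points connected in $\mathcal N_K$ to their terminals then form a single component $\mathcal X$ of $G_n$.

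The sum of the degrees in a block has mean $(1+o(1))\omega\lambda^23^\ell$ and $L^2$ norm $O(\lambda^23^\ell)$. Disjoint blocks are independent. By Chebyshev's inequality, the sum over $B$ is $(1+o(1))\omega\lambda^23^{m-j}$ in probability. Edges leaving $K$ contribute negligibly. By Lemma 3.5 and the Cauchy–Schwarz inequality, the points outside $\mathcal X$ carry a fraction $o(1)$ of the degrees, and likewise of the sample. So $\mathcal X=\mathcal X_n$ with high probability. As $j$ is arbitrary, the first three claims follow.

By Theorem 5.3 and continuity of resistances in a network of $3^j$ stars,
$$(1-t)^\gamma R^w/(3s_m)\longrightarrow R\quad\text{on }V_{m-j}\cap K,\tag{6.1}$$
for both $w=0$ and $w=w_0$. The factor $3$ appears because $\mathcal E$ corresponds to a star with legs $\frac13$.

Let $\Delta_B$ be the largest resistance in $\mathcal N_B$ from a vertex to its nearest terminal, among the vertices connected to some terminal. Such a vertex reaches a terminal of its block within resistance $C3^\ell$, because a shortest path has at most two vertices in each level $-2$ cell. From a terminal of its level $k$ ancestor, it reaches a terminal of the next ancestor through at most three cells of level $k$. Hence
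$$\Delta_B\le C3^\ell+3\sum_{k=\ell}^{m-j-1}s_k\max_{A\subset B\text{ of level }k}Y_A .$$
By Lemma 5.2, the maximum has $L^3$ norm at most $C3^{(m-j-k)/3}$. Since $3^{1/3}<5/3$ and $3^\ell=o(s_{m-j})$, we get $\|\Delta_B\|_3\le Cs_{m-j}$. Therefore, for large $n$,
$$\mathbb E\max_B(\Delta_B/s_m)^3\le C(81/125)^j .$$
Every point of $\mathcal X_n$ is within resistance $\max_B\Delta_B$ of a corner of its cell $B$. Let $n\to\infty$ and then $j\to\infty$. Since $R$ is continuous, (6.1) extends uniformly to $\mathcal X_n$. Lemma 4.2 transfers it to $R_n$. ∎

It remains to pass from resistances to Green kernels, as in [Cro18].

*Proof of Theorem 2.5(a).* For a resistance form with metric $R$, the kernel $\frac12(R(x,z)+R(y,z)-R(x,y))$ reproduces $f(x)-f(z)$ in the energy inner product [Kig12, Theorem 4.3]. It follows that the inverse of $-\mathcal L$ on functions of mean zero has kernel
$$g(x,y)=-\frac12\Bigl(R(x,y)-\int R(x,\cdot)\,d\mu-\int R(\cdot,y)\,d\mu+\iint R\,d\mu\,d\mu\Bigr).$$
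Define $g_n$ on $\mathcal X_n^2$ by the same formula, using $\pi_n$ and $(1-t)^\gamma R_n/(3s_m)$. It inverts $-\kappa_n\mathcal L_{\epsilon,n}$, where
$$\kappa_n=\frac{3s_m}{(1-t)^\gamma}\sum_{x\in\mathcal X_n}\deg x=(1+o(1))\frac{c(\theta)5^m}{(1-t)^\gamma}.$$

Passing to subsequences, we may assume that the limits in Theorem 6.1 hold almost surely. Since $\mu$ has no atoms, there are maps $\tau_n:K\to\mathcal X_n$ that push $\mu$ to $\pi_n$ and converge to the identity in measure. As $g$ is continuous,
$$\|g_n(\tau_n\cdot,\tau_n\cdot)-g\|_{L^2(\mu\times\mu)}\to0,\qquad \max_{x\in\mathcal X_n}\|g_n(x,\tau_n\cdot)-g(x,\cdot)\|_{L^2(\mu)}\to0 .$$
The first limit gives norm convergence of compact self-adjoint operators, and hence convergence of their nonzero eigenvalues and spectral projections. So $\kappa_n\Lambda_j^{(n)}\to\Lambda_j$. Moreover $\Phi_n\circ\tau_n-O_n\Phi\to0$ in $L^2(\mu)$ for suitable orthogonal matrices $O_n$ that commute with $\operatorname{diag}(\Lambda_j)$.

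For $x\in\mathcal X_n$, the eigenvalue equations read
$$\Phi_n(x)=\operatorname{diag}(\kappa_n\Lambda_j^{(n)})\int g_n(x,\tau_ny)\,\Phi_n(\tau_ny)\,d\mu(y),$$
$$O_n\Phi(x)=\operatorname{diag}(\Lambda_j)\int g(x,y)\,O_n\Phi(y)\,d\mu(y).$$
The second limit and the Cauchy–Schwarz inequality now give uniform convergence. ∎

**Remark 6.2.** The fraction of the sample in the largest component jumps from $1$ to $0$ at $t=1$, while the normalized eigenvalues tend to zero continuously as $t\uparrow1$. We have not treated $t=1$ itself, and we obtain no rates of convergence. For the Euclidean rule we have no closed form for $p$ or $c(\theta)$.
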